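# Column decoupling in the synchronization of rotation matrices: laminar families and a sharp cross-talk bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QR-factorization controller of Thunberg, Markdahl and Gonçalves synchronizes rotation matrices in such a way that, for each $k$, the first $k$ columns evolve independently of the others. We determine how far this property extends among controllers that use relative measurements and synchronize a neighborhood of the synchronization set. A family of column sets can be decoupled simultaneously if and only if the complements of any two of its members are nested or disjoint. For such families we give a memoryless polynomial controller. It converges locally on every quasi-strongly connected graph, and almost globally when its weights are supported on a spanning tree. For every other family, the least achievable worst-case cross-talk is $(1/4+o(1))\rho^2$ as the radius $\rho$ of the initial configuration tends to zero. The lower bound allows any number of auxiliary variables and assumes no regularity in the initial state. For two disjoint column sets that leave some column uncovered, we also prove an Arrow-type dictatorship theorem, which excludes decoupling almost everywhere.

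## 1 Introduction

We study networks of agents with attitudes in $\mathsf{SO}(d)$ that must reach a common attitude using relative measurements. A set of columns is *decoupled* if its motion, for all agents, is determined by the initial values of those same columns. For satellites, decoupling one column means that the alignment of one instrument axis is unaffected by the initial rolls about that axis. We ask which sets of columns one controller can decouple at the same time, and how much coupling must remain when exact decoupling is impossible.

Synchronization through auxiliary variables that follow a linear consensus protocol goes back to Scardovi et al. (2007) and Sarlette and Sepulchre (2009). On directed graphs, simple projected averaging can fail to synchronize even on the 2-sphere (Sidorenko and Thunberg 2026). The work closest to ours is Thunberg et al. (2018). Their controller realizes the QR-factorization of a linear consensus protocol, converges almost globally on all quasi-strongly connected graphs, and decouples the chain $\{1\}\subset\{1,2\}\subset\cdots$. For a single body, Markdahl et al. (2017) decouple the reduced attitude from the full attitude. Sarlette and Lageman (2010) study the different problem of synchronizing from partial measurements. We know of no earlier characterization of the decouplable families and no earlier lower bound on the remaining coupling.

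Say that column sets $S$ and $T$ *conflict* if neither contains the other and some column lies outside both. For controllers that use relative measurements and synchronize all sufficiently close initial attitudes, we show that conflicts are the only obstruction to decoupling. When $d\ge4$, this allows families that are not chains.

For a conflicting pair, the cross-talk into $S$ plus the cross-talk into $T$ is at least $(1/2-o(1))\rho^2$, where $\rho\to0$ is the radius of the initial configuration. The constant is sharp for every dimension, number of agents and quasi-strongly connected graph. The QR controller attains it with all the cross-talk in one set, and a polar-factorization controller attains it with an even split.

Our last result concerns disjoint conflicting sets and ignores null sets of initial conditions. Its proof follows the spectral approach to Arrow's theorem of Kalai (2002), which Falik and Friedgut (2012) developed for permutations. Rigidity of continuous maps of a single frame is studied by Chirvasitu (2026).

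## 2 Preliminaries

Throughout, $d\ge3$, $n\ge2$ and $[d]=\{1,\dots,d\}$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. "Almost every" refers to Haar measure.

For $S\subseteq[d]$, let $S^c=[d]\setminus S$, and let $E_S$ have the standard basis vectors $e_k$, $k\in S$, as columns. Put $M_{ST}=E_S^TME_T$. The subgroup of $\mathsf{SO}(d)$ fixing every $e_k$ with $k\notin A$ is denoted by $\mathsf{SO}(A)$. Two rotations satisfy $QE_S=Q'E_S$ exactly when $Q'=Qg$ for some $g\in\mathsf{SO}(S^c)$.

For $\mathbf Q=(Q_1,\dots,Q_n)\in\mathsf{SO}(d)^n$, the products $W\mathbf Q$ and $\mathbf QE_S$ are taken componentwise, and $Q_{ij}=Q_i^TQ_j$. The configurations of radius at most $\rho$ form the set
$$\mathcal B_\rho=\{\mathbf Q:\ \exists\,\bar Q\in\mathsf{SO}(d)\text{ with }\|Q_i-\bar Q\|\le\rho\ \ \forall i\}.$$

The interaction graph $\mathcal G$ has an edge $(i,j)$ when agent $i$ observes agent $j$. A *center* is a node that can be reached from all nodes. A graph with a center is *quasi-strongly connected*, and a *spanning tree* is a quasi-strongly connected subgraph with all $n$ nodes and $n-1$ edges.

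**Assumption 1 (Connectivity).** The weights $a_{ij}\ge0$ vanish off the edges of $\mathcal G$, and the edges of positive weight form a quasi-strongly connected graph.

**Assumption 2 (Dynamics).** The attitudes obey $\dot Q_i=Q_iU_i$, with skew-symmetric controls $U_i$.

We use the standard fact that, under Assumption 1, the protocol $\dot Z_i=\sum_ja_{ij}(Z_j-Z_i)$ has the solution
$$Z_i(t)=\sum_jp_{ij}(t)Z_j(0),\tag{1}$$
where $[p_{ij}(t)]$ is row stochastic and converges exponentially to a matrix with equal rows.

## 3 Problem formulation

To cover controllers of any internal structure, we describe them by their trajectories. A *protocol* consists of a domain $\mathcal D\subseteq\mathsf{SO}(d)^n$, invariant under $\mathbf Q\mapsto W\mathbf Q$, and continuous curves $t\mapsto\Phi_i(t,\mathbf Q)\in\mathsf{SO}(d)$, $t\geq0$, one for each agent $i$ and each $\mathbf Q\in\mathcal D$. They must satisfy
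$$\Phi_i(0,\mathbf Q)=Q_i,\qquad \Phi_i(t,W\mathbf Q)=W\Phi_i(t,\mathbf Q)\quad\forall W\in\mathsf{SO}(d).\tag{2}$$

A controller with unique solutions defines a protocol if it senses the attitudes only through relative rotations and its internal variables start from fixed values. It may be centralized, time-varying, hybrid or infinite-dimensional.

A protocol *synchronizes* $\mathbf Q$ if $\Phi_i(t,\mathbf Q)-\Phi_j(t,\mathbf Q)\to0$ for all $i,j$. It is *locally synchronizing* if it synchronizes all of $\mathcal B_\rho$ for some $\rho>0$. It *decouples* $S$ if each $\Phi_i(t,\mathbf Q)E_S$ depends on $\mathbf Q$ only through $\mathbf QE_S$. When $\mathcal B_\rho\subseteq\mathcal D$, the *cross-talk* into $S$ is
$$\delta_S(\rho)=\inf_{\Psi}\ \sup_{i,\ t\ge0,\ \mathbf Q\in\mathcal B_\rho}\|\Phi_i(t,\mathbf Q)E_S-\Psi_i(t,\mathbf QE_S)\|,$$
where $\Psi$ ranges over all matrix-valued functions. The infimum is attained by choosing, for each argument of $\Psi$, the center of a smallest enclosing ball. Decoupling $S$ implies $\delta_S=0$.

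**Problem 1.** Given a family $\mathcal S$ of subsets of $[d]$, decide whether a locally synchronizing protocol can decouple all its members. If not, find the least possible value of $\max_{S\in\mathcal S}\delta_S(\rho)$ as $\rho\to0$.

Recall that $S$ and $T$ conflict if $S\setminus T$, $T\setminus S$ and $(S\cup T)^c$ are all nonempty. A family is free of conflicts exactly when the complements of its members form a *laminar* family, meaning that any two are nested or disjoint.

## 4 The proposed control algorithm

A *splitting* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_{d-1}$ of $[d]$. It starts with $\mathcal P_0=\{[d]\}$, and $\mathcal P_r$ arises from $\mathcal P_{r-1}$ by dividing one block $A_r$ into nonempty sets $B_r$ and $C_r$.

Every laminar family of nonempty sets occurs among the blocks of some splitting. To see this, add $[d]$ and the singletons, order the sets by inclusion, and refine the resulting tree to a binary tree.

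> **Algorithm 1.** Distributed controller for a conflict-free family $\mathcal S$.
>
> **Initialization.** Fix a splitting in which every nonempty $S^c$, $S\in\mathcal S$, is a block.
>
> **Inputs to agent $i$.** The matrices $Q_{ij}$ with $a_{ij}>0$.
>
> **Controller.** $U_i=\sum_ja_{ij}\,u(Q_{ij})$, where $u=u_1+\dots+u_{d-1}$ and
> $$w_r(M)=M_{C_rB_r}\operatorname{adj}(M_{B_rB_r}),\qquad u_r(M)=E_{C_r}w_r(M)E_{B_r}^T-E_{B_r}w_r(M)^TE_{C_r}^T.$$

Here $\operatorname{adj}$ is the adjugate, which equals $1$ for a $1\times1$ matrix. If $B_r=\{r\}$ for all $r$, then $u(M)$ is the strictly lower triangular part of $M$ minus its transpose. This is the map used by Thunberg et al. (2018).

Two further controllers serve to prove sharpness. Both track a factor of the solution (1) with $Z_j(0)=Q_j(0)$. On $\mathcal B_\rho$ with $\rho<1$ we have $\|Z_i(t)-\bar Q\|\le\rho$. Hence $Z_i(t)$ and its limit have positive determinant, and both controllers are locally synchronizing.

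- The **QR controller** is that of Thunberg et al. (2018), with $k=d-1$ and with its triangular auxiliary matrices initialized at the identity. As they show, $Q_i(t)$ is then the orthogonal factor of $Z_i(t)$ in the QR-factorization with positive diagonal.
- The **polar controller** tracks the projected arithmetic mean, as used by Moakher (2002) and Sarlette and Sepulchre (2009). Agent $i$ stores a positive definite $P_i$ with $P_i(0)=I$ and computes $V_i=\sum_ja_{ij}(Q_{ij}P_j-P_i)$. It solves $U_iP_i+P_iU_i=V_i-V_i^T$ and sets $\dot P_i=V_i-U_iP_i$. Then $U_i$ is skew-symmetric, $\dot P_i$ is symmetric, and $Z_i=Q_iP_i$ satisfies (1).

## 5 Decoupling and convergence results

The following proposition is our main result and solves Problem 1.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *Suppose $\mathcal S$ has no conflicts. Then Algorithm 1 is locally synchronizing, decouples every $S\in\mathcal S$, and computes $U_iE_S$ from the columns $Q_{ij}E_S$ alone. If the edges of positive weight form a spanning tree, it also synchronizes almost every initial state. In both cases the attitudes converge exponentially to a constant.*
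2. *If $S$ and $T$ conflict, every locally synchronizing protocol satisfies*
$$\liminf_{\rho\to0}\frac{\delta_S(\rho)+\delta_T(\rho)}{\rho^2}\ge\frac12.$$
3. *The polar controller has $\delta_S(\rho)\le\rho^2/4+O(\rho^4)$ for all $S\subseteq[d]$ simultaneously. For any conflicting $S,T$, the QR controller with a suitable column order has $\delta_S=0$ and $\delta_T(\rho)\le\rho^2/2+O(\rho^4)$.*

*Consequently, a locally synchronizing protocol that decouples all members of $\mathcal S$ exists if and only if $\mathcal S$ has no conflicts. Otherwise, the minimum of $\limsup_{\rho\to0}\rho^{-2}\max_{S\in\mathcal S}\delta_S(\rho)$ over locally synchronizing protocols equals $1/4$.*

Part (1) uses the fact that Algorithm 1 is a cascade with one stage for each division of a block. For part (2) we use eight initial states that look identical, up to a common rotation, when only the columns in $S$ are inspected. The same is true for $T$, but the two common rotations differ. We first give the two lemmas needed for part (1).

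**Lemma 2.** *Fix $r$ and write $A,B,C$ for $A_r,B_r,C_r$. Give $\mathsf{SO}(A)$ the bi-invariant metric in which the matrices $e_le_k^T-e_ke_l^T$, $k<l$, are orthonormal.*

1. *For $g,g'\in\mathsf{SO}(B)\,\mathsf{SO}(C)\,\mathsf{SO}(A^c)$ we have $u_r(g^TMg')=g^Tu_r(M)g$.*
2. *For skew-symmetric $X$ we have $u(e^X)=X+O(\|X\|^2)$.*
3. *For $N\in\mathsf{SO}(d)$, the function $\phi_N(G)=\det\,(G^TN)_{BB}$ on $\mathsf{SO}(A)$ has gradient $Gu_r(G^TN)$, of length $\|w_r(G^TN)\|_F$, and Laplacian $-|B||C|\phi_N$.*
4. *If $M_{AA}$ is orthogonal and $\phi=\det M_{BB}$, then $\|w_r(M)\|_F^2\ge\phi^2(1-\phi^2)$.*

*Proof.* (1) The adjugate reverses products and maps a rotation to its transpose. Therefore $w_r(g^TMg')=g_{CC}^Tw_r(M)g_{BB}$, which gives the claim.

(2) We have $w_r(e^X)=X_{C_rB_r}+O(\|X\|^2)$, and each pair of distinct indices is separated at exactly one step of the splitting.

(3) Let $X=e_le_k^T-e_ke_l^T$. If $k,l$ both lie in $B$ or both lie in $C$, then $\phi_N(Ge^{sX})$ is constant in $s$. If $k\in B$ and $l\in C$, linearity of the determinant in row $k$ gives
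$$\phi_N(Ge^{sX})=\phi_N(G)\cos s+[w_r(G^TN)]_{lk}\sin s.$$
Differentiate once and twice at $s=0$.

(4) Let $s_k\in[0,1]$ be the singular values of $M_{BB}$. All singular values of $\operatorname{adj}(M_{BB})$ are at least $|\phi|$. Moreover, $\|M_{CB}\|_F^2=\sum_k(1-s_k^2)\ge1-\phi^2$. ∎

**Lemma 3.** *Let $a>0$, and let $Y(t)$ be a $C^1$ curve in $\mathsf{SO}(d)$ whose derivative decays exponentially. For almost every initial value, the solution of $\dot Q=aQ\,u(Q^TY)$ satisfies $Q^TY\to I$ exponentially.*

*Proof.* Let $\mathsf H_r=\prod_{D\in\mathcal P_r}\mathsf{SO}(D)$. Let $K_r$ solve the equation with $u_1+\dots+u_r$ in place of $u$. We prove by induction that, for almost every initial value, the distance from $K_r^TY$ to $\mathsf H_r$ decays exponentially. The case $r=0$ is trivial, and the case $r=d-1$ is the lemma.

Fix an initial value $Q_0$ for which the claim holds at step $r-1$. Put $N=K_{r-1}^TY$, and write $A,B,C$ for $A_r,B_r,C_r$. The maps $u_1,\dots,u_{r-1}$ vanish on $\mathsf H_{r-1}$. Hence $\dot N$ decays exponentially, and $N$ converges exponentially to some $N_\infty\in\mathsf H_{r-1}$.

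Let $g\in\mathsf{SO}(A)$. By Lemma 2(1), applied to $u_1,\dots,u_{r-1}$, the solution $K_r$ with initial value $Q_0g$ equals $K_{r-1}G$, where
$$\dot G=aG\,u_r(G^TN),\qquad G(0)=g.$$
Put $\phi(t)=\phi_{N(t)}(G(t))\in[-1,1]$. Apply Lemma 2(3), and Lemma 2(4) with $M=G^TN_\infty$. This gives constants $b,\omega>0$, independent of $g$, such that
$$\dot\phi\ge a\phi^2(1-\phi^2)-be^{-\omega t}.\tag{3}$$
Thus $\phi-(b/\omega)e^{-\omega t}$ is nondecreasing, and $\phi$ converges to $-1$, $0$ or $1$.

Let $\mathcal Z$ be the set of $g$ for which the limit is $-1$ or $0$. We show that $\mathcal Z$ is null by a volume argument in the spirit of Rantzer (2001). On $\mathcal Z$ we have $\phi(t)\le(b/\omega)e^{-\omega t}$. By Liouville's formula and Lemma 2(3), the Jacobian of $g\mapsto G(t)$ on $\mathcal Z$ is
$$\exp\Big(-a|B||C|\int_0^t\phi\Big)\ \ge\ J:=\exp(-a|B||C|\,b/\omega^2).$$
Let $\mathcal O_\varepsilon$ be the set where $\phi_{N_\infty}$ is within $\varepsilon$ of $\{-1,0\}$. Every trajectory from $\mathcal Z$ eventually stays in $\mathcal O_\varepsilon$, so Fatou's lemma gives $J\operatorname{vol}\mathcal Z\le\operatorname{vol}\mathcal O_\varepsilon$. The right side tends to $0$ with $\varepsilon$, because $\phi_{N_\infty}$ is analytic and nonconstant on the connected group $\mathsf{SO}(A)$.

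For $g\notin\mathcal Z$, (3) shows that $1-\phi$ decays exponentially. The matrix $M=G^TN_\infty\in\mathsf H_{r-1}$ then has $\det M_{BB}\to1$ exponentially, and
$$\|M_{CB}\|_F^2=\|M_{BC}\|_F^2\le|B|\big(1-(\det M_{BB})^2\big).$$
Hence $M$, and with it $K_r^TY$, approaches $\mathsf H_r$ exponentially. The claim therefore holds at $Q_0g$ for almost all pairs $(Q_0,g)$. Since $Q_0g$ is Haar distributed when $Q_0$ is, the induction is complete. ∎

*Proof of Proposition 1.*

**(1)** Let $S\in\mathcal S$ and $D=S^c$. We may assume that $D\ne\emptyset$. Write $u=u^{\rm in}+u^{\rm out}$, where $u^{\rm in}$ collects the terms with $A_r\subseteq D$. For each remaining term, $D$ lies in $B_r$, $C_r$ or $A_r^c$. Lemma 2(1) gives
$$u^{\rm out}(g^TMg')=g^Tu^{\rm out}(M)g\qquad\forall g,g'\in\mathsf{SO}(D).\tag{4}$$
Since $u^{\rm in}E_S=0$, the case $g=I$ shows that $u(M)E_S$ depends only on $ME_S$.

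Given $\mathbf Q$ and $g_1,\dots,g_n\in\mathsf{SO}(D)$, solve
$$\dot K_i=K_i\sum_ja_{ij}u^{\rm out}(K_i^TK_j),\qquad \dot H_i=H_i\sum_ja_{ij}u^{\rm in}(H_i^TK_i^TK_jH_j),$$
with $K_i(0)=Q_i$ and $H_i(0)=g_i$. Then $H_i(t)\in\mathsf{SO}(D)$. By (4), the products $K_iH_i$ solve the closed loop from $(Q_1g_1,\dots,Q_ng_n)$. Their columns $K_iH_iE_S=K_iE_S$ do not depend on $g_1,\dots,g_n$, so $S$ is decoupled.

For local convergence, use the coordinates $X_i=\log(Q_1^TQ_i)$. By Lemma 2(2), the linearization at $0$ is the equation obeyed by the differences $Z_i-Z_1$ in (1), which is exponentially stable. The controls therefore decay exponentially, and the attitudes have a common limit.

On a spanning tree, the center does not move. Every other agent follows a single neighbor, whose trajectory does not depend on that agent's initial attitude. Lemma 3 and Fubini's theorem give almost global convergence by induction on the distance to the center.

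**(2)** Relabel the coordinates so that $1\in S\setminus T$, $2\in T\setminus S$ and $3\notin S\cup T$. Let $\rho\to0$ along a sequence realizing the lower limit. We may assume that this limit is finite, so that
$$\delta:=\delta_S+\delta_T+\delta_S\delta_T=O(\rho^2).$$
Fix $\kappa,\gamma>0$ with $2\gamma^2+\kappa^2=1$. The constants in $O(\cdot)$ may depend on $\kappa$, but not on the agent $i$ or the time $t$.

*Step 1: eight initial states.* Define the small angle $\vartheta>0$ by $\rho=2\sin(\vartheta/2)$. For $\sigma\in\{\pm1\}^3$, let $R_\sigma\in\mathsf{SO}(\{1,2,3\})$ be the rotation through $\vartheta$ about
$$\nu=(\sigma_1\gamma,\ \sigma_2\gamma,\ \sigma_3\kappa)^T.$$
Put $\mathbf Q^\sigma=(R_\sigma,R_\sigma^T,\dots,R_\sigma^T)\in\mathcal B_\rho$. On $\mathbb R^3$, Rodrigues' formula reads
$$R_\sigma^{\pm1}z=\hat Rz\pm\sin\vartheta\ \nu\times z,\qquad \hat R=\cos\vartheta\,I+(1-\cos\vartheta)\nu\nu^T.$$
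Let $h=\sqrt{1-\gamma^2}$, $c=\sqrt{1-h^2\sin^2\vartheta}$ and $\mu=\cos\vartheta+(1-\cos\vartheta)\gamma^2$. The vectors
$$x_1=\frac{\hat Re_1}{c},\qquad x_2=\frac{\nu\times e_1}{h},\qquad x_3=x_1\times x_2=\frac{\mu\nu-\nu_1e_1}{ch}$$
form a positive orthonormal basis. Define $y_1,y_2,y_3$ by the same formulas with $e_2,\nu_2$ in place of $e_1,\nu_1$. Let $X_\sigma,Y_\sigma\in\mathsf{SO}(\{1,2,3\})$ have these bases as their first three columns. Then
$$X_\sigma^TR_\sigma^{\pm1}e_1=Y_\sigma^TR_\sigma^{\pm1}e_2=c\,e_1\pm h\sin\vartheta\,e_2.\tag{5}$$
All other indices in $S$ and $T$ exceed $3$. Hence neither $X_\sigma^T\mathbf Q^\sigma E_S$ nor $Y_\sigma^T\mathbf Q^\sigma E_T$ depends on $\sigma$.

Taking inner products gives $X_\sigma^TY_\sigma=\operatorname{diag}(\Gamma,I_{d-3})$, where
$$\Gamma=\begin{bmatrix}\dfrac{\nu_1\nu_2\sin^2\vartheta}{c^2}&-\dfrac{\nu_3\cos\vartheta}{ch}&\dfrac{\nu_1\cos\vartheta}{c^2h}\\[3mm] \dfrac{\nu_3\cos\vartheta}{ch}&-\dfrac{\nu_1\nu_2}{h^2}&-\dfrac{\nu_2\nu_3}{ch^2}\\[3mm] \dfrac{\nu_2\cos\vartheta}{c^2h}&\dfrac{\nu_1\nu_3}{ch^2}&\dfrac{\mu(\mu-2\gamma^2)}{c^2h^2}\end{bmatrix}.$$

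*Step 2: consequences of orthogonality.* Fix $i$ and $t$, and put
$$F_\sigma=X_\sigma^T\Phi_i(t,\mathbf Q^\sigma)E_S,\qquad G_\sigma=Y_\sigma^T\Phi_i(t,\mathbf Q^\sigma)E_T.$$
By (2), Step 1 and the definition of cross-talk, there are matrices $F,G$, independent of $\sigma$, with $\|F_\sigma-F\|\le\delta_S$ and $\|G_\sigma-G\|\le\delta_T$. Orthogonality of $\Phi_i$ gives $F_\sigma^TX_\sigma^TY_\sigma G_\sigma=E_S^TE_T$. Therefore
$$\|F^TX_\sigma^TY_\sigma G-E_S^TE_T\|\le\delta\qquad\forall\sigma.$$

Let $\alpha_k^T$ and $\beta_k^T$ be the rows of $F$ and $G$. Their lengths are at most $1+O(\rho^2)$. Multiply the matrix inside the norm by $\sigma_1\sigma_2$, $\sigma_3$, $\sigma_1$ and $\sigma_2$ in turn, and average over $\sigma$. The formula for $\Gamma$ yields
$$\Big\|\frac{\gamma^2\sin^2\vartheta}{c^2}\,\alpha_1\beta_1^T-\frac{\gamma^2}{h^2}\,\alpha_2\beta_2^T\Big\|\le\delta,\tag{6}$$
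$$\alpha_2\beta_1^T-\alpha_1\beta_2^T=O(\rho^2),\qquad \alpha_1\beta_3^T=O(\rho^2),\qquad\alpha_3\beta_1^T=O(\rho^2).\tag{7}$$

*Step 3: the first three rows cannot be small.* Fix one $\sigma$ from now on, and let $P=\Phi_i(t,\mathbf Q^\sigma)$. Suppose $k>3$ and $k\notin S\cup T$. Let $\Lambda$ be the rotation that reverses $e_3$ and $e_k$ and fixes the other basis vectors. By (5), $\Lambda$ fixes $X_\sigma^T\mathbf Q^\sigma E_S$, so (2) gives $\|\Lambda F_\sigma-F_\sigma\|\le2\delta_S$. Hence row $k$ of $PE_S$ has length at most $\delta_S$. Likewise, row $k$ of $PE_T$ has length at most $\delta_T$.

Now $\|PE_{S\cup T}\|_F^2=|S\cup T|$. The rows just considered contribute $O(\rho^4)$. The rows indexed by $(S\cup T)\setminus\{1,2\}$ contribute at most $|S\cup T|-2$. So the first three rows contribute at least $2-O(\rho^4)$. Multiplication by $X_\sigma^T$ or $Y_\sigma^T$ preserves the Frobenius norm of the first three rows, and therefore
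$$\sum_{k=1}^3\big(|\alpha_k|^2+|\beta_k|^2\big)\ge2-O(\rho^2).\tag{8}$$

*Step 4: continuity in time.* Suppose that $|\alpha_1|,|\beta_1|\ge1/2$ at some time. By (7), $\alpha_3$ and $\beta_3$ are $O(\rho^2)$. By (6), $|\alpha_2||\beta_2|=O(\rho^2)$, so one of $\alpha_2,\beta_2$ is $O(\rho)$. By (7), so is the other. With (8), we obtain
$$|\alpha_1|,|\beta_1|=1+O(\rho^2),\qquad \alpha_2,\beta_2=O(\rho).\tag{9}$$

Let $m(t)$ be the smaller of the lengths of the first rows of $F_\sigma$ and $G_\sigma$. This function is continuous, starts at $c$, and differs from $\min(|\alpha_1|,|\beta_1|)$ by $O(\rho^2)$. For small $\rho$, the implication just proved shows that it never equals $3/4$. It therefore stays above $3/4$, and (9) holds for all $i$ and $t$.

*Step 5: the agents must meet.* Let $\psi_i(t)$ be the inner product of the first two rows of $F_\sigma$ for agent $i$. By (5),
$$\psi_1(0)=-\psi_2(0)=ch\sin\vartheta>0.$$
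Synchronization gives $\psi_1-\psi_2\to0$. Either one of these continuous functions has a zero, or they keep opposite signs and both tend to zero. In either case $|\psi_i(t)|\le\rho^2$ for some $i$ and $t$, and there $\alpha_1^T\alpha_2=O(\rho^2)$.

Multiply the matrix in (6) by $\alpha_1^T$ from the left and use (9). This gives
$$\delta\ge\gamma^2\rho^2-O(\rho^3).$$
The lower limit is thus at least $\gamma^2=(1-\kappa^2)/2$. Letting $\kappa\to0$ proves (2).

**(3)** Let $\mathbf Q\in\mathcal B_\rho$, $Z=\sum_jp_{ij}(t)Q_j$ and $\Sigma=I-Z^TZ$. We have $\|Z\|\le1$ and
$$\Sigma=\sum_jp_{ij}(t)(Q_j-\bar Q)^T(Q_j-\bar Q)-(Z-\bar Q)^T(Z-\bar Q),$$
so $0\preceq\Sigma\preceq\rho^2I$. If $A$ and $B$ are disjoint, $\Sigma_{AB}$ is a submatrix of $\Sigma-\rho^2I/2$. Hence
$$\|\Sigma_{AB}\|\le\rho^2/2.\tag{10}$$
For every $S$, both $ZE_S$ and $\Sigma_{SS}$ are determined by $i$, $t$ and $\mathbf QE_S$.

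The polar controller has $\Phi_i=Z(I-\Sigma)^{-1/2}$, so
$$\Phi_iE_S=ZE_S\big(I+\tfrac12\Sigma_{SS}\big)+\tfrac12ZE_{S^c}\Sigma_{S^cS}+O(\rho^4).$$
Take the first term as $\Psi_i$ and apply (10).

For the QR controller, order the columns as $S\cap T$, $S\setminus T$, $T\setminus S$, and then the rest. The set $S$ is an initial segment and is decoupled. Let $\Theta$ be upper triangular with $\Theta+\Theta^T=\Sigma$. The Cholesky factor of $I-\Sigma$ is $I-\Theta+O(\rho^4)$, so
$$\Phi_iE_T=ZE_T(I+\Theta_{TT})+ZE_{S\setminus T}\,[\,0,\ \Sigma_{S\setminus T,\,T\setminus S}\,]+O(\rho^4).$$
Again take the first term as $\Psi_i$ and apply (10). ∎

**Remark 1.** The QR controller converges almost globally for arbitrary positive weights. For Algorithm 1 we prove this only for spanning-tree weights.

The tree need not be known in advance if the agents have distinct labels and can send messages. In each round, every agent reports all edges it knows to its observers. After $n$ rounds, agent $i$ knows the subgraph reachable from $i$, whose centers are those of $\mathcal G$. In each round it puts its weight on the first edge of a shortest path to the highest-labeled center of the graph it knows, and uses zero weights if there is no such edge.

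These weights do not depend on the attitudes, so the proof of decoupling is unchanged. They settle on a spanning tree in finite time. The flow up to that time is a diffeomorphism fixing all synchronized states, so both convergence statements persist.

## 6 Results for decoupling almost everywhere

The lower bound above concerns the worst initial state, whereas almost global results discard a null set. For disjoint conflicting sets, which include all conflicting pairs in $\mathsf{SO}(3)$, discarding a null set does not make decoupling possible.

Write $\Pi_S(Q)=QE_SE_S^TQ^T$. A measurable map $\Phi:\mathsf{SO}(d)^n\to\mathsf{SO}(d)$ *decouples $S$ almost everywhere* if $\Phi(\mathbf Q)E_S$ agrees almost everywhere with a measurable function of $\mathbf QE_S$.

**Proposition 4.** *Let $S$ and $T$ be disjoint and conflicting.*

1. *Suppose $\Phi$ is measurable, satisfies $\Phi(W\mathbf Q)=W\Phi(\mathbf Q)$ almost everywhere for each $W\in\mathsf{SO}(d)$, and decouples $S$ and $T$ almost everywhere. Then there is one agent $j$ such that, almost everywhere,*
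$$\Pi_S(\Phi(\mathbf Q))=\Pi_S(Q_j),\qquad\Pi_T(\Phi(\mathbf Q))=\Pi_T(Q_j).$$
2. *Suppose a protocol has a domain of full measure, and each $\Phi_i(t,\cdot)$ is measurable and decouples $S$ and $T$ almost everywhere. Then it synchronizes only a null set of initial states.*

Part (1) applies to the limit attitude of any measurable protocol that converges almost everywhere. If the limit alone is required to be decoupled, one fixed agent dictates both column spaces.

We need the following facts about the zonal polynomials $\mathcal C_\tau$, indexed by partitions $\tau$ of an integer $k$. Put
$$[m]_\tau=\prod_{(a,b)\in\tau}(m-a+2b-1),$$
where $(a,b)$ is the cell in row $a$ and column $b$ of the diagram of $\tau$.

**Proposition 5** (Muirhead 1982, Section 7.2). *The function $\mathcal C_\tau(X)$ is a symmetric homogeneous polynomial of degree $k$ in the eigenvalues of $X$. It is unchanged by appending zero eigenvalues, and vanishes if $\tau$ has more than $\operatorname{rank}X$ parts. We have $(\operatorname{tr}X)^k=\sum_\tau\mathcal C_\tau(X)$ and $\mathcal C_\tau(I_m)=c_\tau[m]_\tau$, with $c_\tau>0$ independent of $m$. If $X\succ0$ and $Y$ are symmetric $m\times m$ matrices, $\tau$ has at most $m$ parts, and $H$ is Haar distributed in $\mathsf O(m)$, then*
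$$\mathbb E\,\mathcal C_\tau(XHYH^T)=\mathcal C_\tau(X)\,\mathcal C_\tau(Y)/\mathcal C_\tau(I_m).$$

The next lemma describes part of the classical spectrum of the Radon transform between Grassmannians (see Grinberg 1986). We include a derivation. Let $p=|S|$ and $q=|T|$, so that $p+q<d$, and put
$$\lambda=\frac{pq}{(d-p)(d-q)}\in(0,1).$$

**Lemma 6.** *Let $Q$ be Haar distributed. On square-integrable functions of $QE_S$, define $\mathcal Kf=\mathbb E[\,\mathbb E[f\mid QE_T]\mid QE_S]$. Then $\mathcal K$ has an orthonormal eigenbasis. It equals $1$ on constants and $\lambda$ on linear functions of $\Pi_S-\frac pdI$. On the orthogonal complement of these functions, its eigenvalues lie in $[0,\lambda)$.*

*Proof.* The operator is self-adjoint and positive semidefinite. Given either of $QE_S$ and $QE_T$, the other is a uniform frame in its orthogonal complement. The range of $\mathcal K$ therefore consists of functions of $\Pi_S$, and $\mathcal K$ vanishes on their orthogonal complement.

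By Proposition 5, the functions $\mathcal C_\tau(X\Pi_S)$, with $X\succ0$ and $\tau$ a partition of $k$ into at most $p$ parts, span the homogeneous polynomials of degree $k$ in $\Pi_S$. Applying the integral formula in the kernel of $\Pi_T$ gives
$$\mathbb E[\mathcal C_\tau(X\Pi_S)\mid QE_T]=\frac{[p]_\tau}{[d-q]_\tau}\,\mathcal C_\tau\big(X(I-\Pi_T)\big).$$
The last factor is $(-1)^k\mathcal C_\tau(X\Pi_T)$ plus a polynomial of lower degree in $\Pi_T$. The same statements hold with $S$ and $T$ exchanged.

Thus $\mathcal K$ preserves the polynomials of degree at most $k$. Modulo lower degrees, it multiplies $\mathcal C_\tau(X\Pi_S)$ by $0$ if $\tau$ has more than $q$ parts, and otherwise by
$$\frac{[p]_\tau[q]_\tau}{[d-q]_\tau[d-p]_\tau}.$$
The cell $(1,1)$ contributes the factor $\lambda$, and every other cell contributes a factor in $(0,1)$. Self-adjointness and the density of polynomials finish the proof. ∎

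*Proof of Proposition 4.*

**(1)** Let $\mathbf Q$ be Haar distributed, and put $F=\Pi_S(\Phi)-\frac pdI$ and $G=\Pi_T(\Phi)-\frac qdI$. Define $F_j,G_j$ in the same way from $Q_j$. With the trace inner product, we have identically
$$\langle F,G\rangle=-\frac{pq}d,\qquad\|F\|_F^2=\frac{p(d-p)}d,\qquad\|G\|_F^2=\frac{q(d-q)}d.$$
Since $F$ is a function of $\mathbf QE_S$ and $G$ is a function of $\mathbf QE_T$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle F,\mathcal K^{\otimes n}F\rangle=\mathbb E\big\|\mathbb E[F\mid\mathbf QE_T]\big\|_F^2\ge\frac{(\mathbb E\langle F,G\rangle)^2}{\mathbb E\|G\|_F^2}=\lambda\,\mathbb E\|F\|_F^2.$$

Equivariance makes $\Phi$ Haar distributed, so $\mathbb EF=0$. By Lemma 6, the largest eigenvalue of $\mathcal K^{\otimes n}$ on functions of mean zero is $\lambda$. Its eigenspace consists of sums of linear functions of the individual $F_j$. Hence $F=\sum_jL_j(F_j)$, where the $L_j$ are uniquely determined linear maps on the traceless symmetric matrices.

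By equivariance, each $L_j$ commutes with conjugation by rotations. This representation is absolutely irreducible for $d\ge3$, so $L_j$ is multiplication by a scalar $c_j$.

The functions $\langle F_j,F_l\rangle$, $j<l$, are nonzero, mutually orthogonal and of mean zero. Since $\|F\|_F^2$ and all $\|F_j\|_F^2$ equal the same constant, we get $c_jc_l=0$ for $j\ne l$, and then $F=\pm F_j$ for one $j$. Likewise $G=\pm G_l$ for one $l$.

The identity $\mathbb E\langle F,G\rangle=-pq/d$ forces $l=j$ and equal signs. If both signs were negative, comparing the eigenvalues of $F$ and $-F_j$, and of $G$ and $-G_j$, would give $p=q=d/2$. This contradicts $p+q<d$.

**(2)** By dominated convergence, $t\mapsto\Pi_S(\Phi_i(t,\cdot))$ is continuous in $L^2$. By (1) it takes finitely many values, so it is constant. Continuity in $t$ then gives $\Pi_S(\Phi_i(t,\mathbf Q))=\Pi_S(Q_i)$ for all $t$, outside a single null set. These projections differ between agents for almost every $\mathbf Q$. ∎

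**Remark 2.** Disjointness cannot be dropped from Proposition 4, because shared columns can supply a common frame. Take $d=4$, $n=3$, $S=\{1,2\}$ and $T=\{1,3\}$. Almost everywhere, Gram–Schmidt applied to the agents' initial first columns determines a positive orthonormal basis $v_1,\dots,v_4$. Each agent then performs three moves.

1. It applies the shortest planar rotation taking its first column to $v_1$.
2. In the basis $v_2,v_3,v_4$, it multiplies its second column by $\operatorname{diag}(1,s,s^2)$ and its third by $\operatorname{diag}(s^2,s,1)$, and normalizes both, as $s$ decreases from $1$ to $0$. They remain orthogonal and, almost everywhere, end at $\pm v_2$ and $\pm v_4$.
3. It corrects the two signs one after the other, by half-turns through $v_3$.

This centralized protocol decouples both sets and synchronizes almost every state, but it is undefined on the synchronization set. So local synchronization cannot in general be replaced by almost global synchronization in the characterization of Proposition 1.

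## 7 Illustrative example

Let $S=\{1,2\}$ and $T=\{3,4\}$. In dimension $d=4$ these sets do not conflict, although no column order makes both of them initial segments. Algorithm 1 decouples both, with
$$u(M)=\begin{bmatrix}M_{21}\Omega&-w^T\\ w&M_{43}\Omega\end{bmatrix},\qquad \Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad w=\begin{bmatrix}M_{31}&M_{32}\\M_{41}&M_{42}\end{bmatrix}\begin{bmatrix}M_{22}&-M_{12}\\-M_{21}&M_{11}\end{bmatrix}.$$
The block $w$ aligns the oriented planes, which either pair of columns determines. The diagonal blocks align the frames inside the two planes. In dimension $d=5$ the same sets conflict, and Propositions 1(2) and 4 apply.

For rigid bodies, $d=3$, any two single columns conflict. If a locally synchronizing controller decouples one body axis, the cross-talk into each of the other two is at least $(1/2-o(1))\rho^2$.

## 8 Conclusions

For locally synchronizing controllers with relative measurements, the decoupling of the QR-factorization approach extends from chains to exactly the families whose complements are laminar. Every other family has optimal worst-case cross-talk $(1/4+o(1))\rho^2$. If one member of a conflicting pair must be decoupled exactly, the QR controller minimizes the cross-talk into the other to leading order. We leave open whether every conflict-free family admits a smooth, leaderless, graph-independent controller that converges almost globally on all quasi-strongly connected graphs.
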